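# A stochastic filter method competitive with optimally tuned reversible tempering

Claude

*Autonomous unpublished manuscript*

**Abstract** Annealing and tempering methods for constrained global optimization need a merit function, temperatures and step lengths. We give a filter method which needs none of these, and which competes with the best choice of all three on each individual problem. The objective and constraint functions need only be measurable. Constraint violations are sorted into $J$ bands, objective values are rounded to $b$ bits, and probability densities are bounded by $2^K$. Suppose some reversible tempering method makes the round trip between a uniformly random point and a target set in $T$ steps on average. It may use any densities which are non-increasing in the objective within each band, and any radially non-increasing step distributions. Then the expected number of evaluations before the filter method samples the target is at most $T$ times a polynomial in $J$, $K$ and $b$. Related bounds hold for annealing near equilibrium, and polynomial complexity in the dimension and inverse accuracy is obtained for Lipschitz convex programs. Examples show that no black-box method can compete with all annealing schedules far from equilibrium, and that a power of $J$ must be paid.

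**Keywords** Filter · Accelerated random search · Simulated tempering · Effective resistance · Constrained global optimization

## 1 Introduction

We consider the problem

$$\min_{x\in\Omega} f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1}$$

where $\Omega$ is a finite box in $\mathbb R^n$, scaled so that $\Omega=[0,1]^n$. The functions $f$ and $g$ are measurable black boxes. Infeasibility is measured by a measurable function $\theta\ge0$ which vanishes exactly on the feasible region, such as a norm of $[g]_+$. One evaluation returns $f$ and $\theta$ at one point.

Simulated annealing [10] and simulated tempering [17] address (1) by a random walk which favours low values of a merit function such as $f+\rho\theta$. The user must choose the penalty parameter, the temperatures, the effort spent at each temperature, and the step lengths. Polynomial bounds are known for suitable choices on special classes, including convex problems [14], nearly convex problems [3], and certain mixtures [9].

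Several approaches aim to remove these choices. Pure adaptive search [26] and nested sampling [22] need no temperatures, but assume that level sets can be sampled. Cooling schedules can be built adaptively when samplers are supplied [23], or learned from training problems [5]. Multicanonical sampling [4] and the Wang–Landau method [25] learn weights which spread the walk over all objective values, and have convergence theorems under ergodicity assumptions [8,13]. Filters [7] replace the penalty parameter, and have been combined with annealing in [11].

Price, Reale and Robertson [21] give a template for stochastic filter methods. They bound the size of the filter by grouping points into bands of similar infeasibility, and they avoid a fixed step length by sampling nested boxes, as in accelerated random search (ARS) [1,20]. They prove almost sure convergence, without a rate. Their reason for preferring a filter is that good penalty parameters cannot be guessed. This raises the question of how much is lost by not guessing. Can one filter method keep pace, on every problem, with a method whose parameters were tuned for that problem?

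We show that it can when the competitor is a reversible tempering method, judged by its round trip time as in [24]. Let there be $J$ bands, and let objective values be rounded to $b$ bits. The competitor may use any densities which are non-increasing in $f$ within each band, and any step densities which are non-increasing in a fixed norm, provided all are bounded by $2^K$. If its mean round trip time to a set $G$ is $T$, then the filter method samples $G$ after at most

$$C\,J^4K^5\,b\,\log(2JK)\;T$$

evaluations in expectation. Throughout, $C$ denotes an absolute constant. The dependence on $T$ is linear, and there is none on the number of temperatures. No continuity or mixing assumption is made. The filter method is not told $G$ or $T$, and the number of quantities it stores does not grow with the number of evaluations. We know of no earlier guarantee of this kind.

The proof has two parts. First, every competitor is dominated by one ideal electrical network, in which a point is weighted by the reciprocal of the volume of points at least as good. For a single objective this weight, and its robustness, are due to Hesselbo and Stinchcombe [12]. Second, the ideal network must be used without being known. The volumes cannot in general be estimated, since most of a level set may be out of reach. We show that two crude signals suffice: either the walk becomes trapped, or it keeps returning to its start. Lowering the weight of an overvisited region is the idea of [25]. We combine the two signals by multiplicative reweighting in the manner of Littlestone [15] and Clarkson [6].

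Section 2 defines the ideal network and its resistance. Section 3 bounds this resistance by the cost of tempering and annealing, and Sect. 4 gives the filter method and the main theorem. Section 5 treats convex and related problems and proves two lower bounds. Section 6 concludes.

## 2 Theoretical development

Let $m$ be Lebesgue measure. As in [21], choose marks $0\le\mu_1<\dots<\mu_J=\infty$. The *band* $j(x)$ of a point is the least $j$ with $\theta(x)\le\mu_j$. Also choose values $\ell_1<\dots<\ell_N=\infty$, and let $\hat f(x)$ be the least $i$ with $f(x)\le\ell_i$. Only $b=\lceil\log_2(N+1)\rceil$ enters our bounds, so this list may contain every floating point number. We write $y\sqsubseteq x$ when $j(y)=j(x)$ and $\hat f(y)\le\hat f(x)$, and put

$$D(x)=m\{y\in\Omega: y\sqsubseteq x\}.$$

Fix an integer $K\ge3n$, and let $\|\cdot\|$ be either the maximum norm or the Euclidean norm. The number $2^{-K}$ is the smallest volume to be resolved, and plays the role of the minimum box size in [21].

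**Definition 1** Let $\Gamma\ge1$. A probability density $\pi$ on $\Omega$ is *$\Gamma$-monotone* if $\pi\le2^K$, and $\pi(x)\le\Gamma\pi(y)$ whenever $y\sqsubseteq x$ and $\pi(x)>1$. A *step density* is a probability density $q\le 2^K$ on $\mathbb R^n$ which is a non-increasing function of $\|\cdot\|$. The *Metropolis move* for $(\pi,q)$ proposes $y$ with density $q(y-x)$, and accepts it with probability $\min\{1,\pi(y)/\pi(x)\}$. Proposals outside $\Omega$ are rejected.

Any density bounded by $2^K$ which is a non-increasing function of $\hat f$ in each band is 1-monotone. It may depend on the band in any way. The next example shows that exact penalty functions are covered without being rounded.

*Example 1* Let $\theta$ be bounded, and take $\mu_j=\tau(1+1/K)^{j-1}$ until $\sup\theta$ is passed. Let the values $\ell_i$ cover the range of $f$ with gaps at most $\Delta$. Suppose (1) has a solution $x^*$ with value $f^*$, and that $f+\rho_0\theta\ge f^*$ on $\Omega$ for some $\rho_0\ge0$. Take any $\rho\ge2\rho_0$ and any $\beta>0$ with $\beta\Delta\le1$ and $\beta\rho\tau\le1$. We claim that the density $\pi\propto\exp(-\beta(f+\rho\theta))$ is 11-monotone whenever it is bounded by $2^K$.

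Indeed, if $\pi(x)>1$, then comparison with $\pi(x^*)\le2^K$ gives

$$\tfrac12\beta\rho\,\theta(x)\le\beta\big(f(x)+\rho\theta(x)-f^*\big)\le K\log2 .$$

If $y\sqsubseteq x$, then $f(y)\le f(x)+\Delta$ and $\theta(y)\le\theta(x)+\max\{\tau,\theta(x)/K\}$. Hence $\pi(x)\le e^{1+2\log2}\pi(y)\le11\pi(y)$. One set of marks therefore serves all these $\rho$ and $\beta$ at once, and $J$ grows only logarithmically in $1/\tau$.

We now define the ideal network. With $1/0=\infty$, put

$$w^*(x)=\min\Big\{2^K,\frac1{D(x)}\Big\},\qquad q^*(\xi)=\min\Big\{2^K,\frac1{m\{\zeta:\|\zeta\|\le\|\xi\|\}}\Big\}.$$

For a bounded measurable function $u$ on $\Omega$, let

$$\mathcal D(u)=\frac12\iint_{\Omega^2}\min\{w^*(x),w^*(y)\}\,q^*(y-x)\,\big(u(y)-u(x)\big)^2\,dx\,dy,$$

and let $\mathcal E^*(u)=\int_\Omega u^2+\mathcal D(u)$.

**Definition 2** (*Resistance*) A *test function* for a measurable set $G\subseteq\Omega$ is a measurable $u:\Omega\to[0,1]$ which equals 1 on $G$. The resistance $\mathcal R(G)$ is the reciprocal of the infimum of $\mathcal E^*(u)$ over all test functions for $G$.

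Taking $u\equiv1$, and noting $\mathcal E^*(u)\ge m(G)$, we get $1\le\mathcal R(G)\le1/m(G)$. The upper bound is the expected cost of pure random search. The sets of main interest are

$$G=\{x\in\Omega:\theta(x)\le\mu_j,\ f(x)\le\ell\}. \tag{2}$$

Such a set has finite resistance whenever $\ell$ exceeds the essential global minimum of $f$ over $\{\theta\le\mu_j\}$.

**Lemma 3** *If $\pi$ is $\Gamma$-monotone and $q$ is a step density, then $\pi\le\Gamma w^*$ and $q\le q^*$. Consequently*

$$\frac12\iint_{\Omega^2}\min\{\pi(x),\pi(y)\}\,q(y-x)\,\big(u(y)-u(x)\big)^2\,dx\,dy\le\Gamma\,\mathcal D(u). \tag{3}$$

*Proof* If $\pi(x)\le1$ then $\pi(x)\le w^*(x)$, since $w^*\ge1$. Otherwise, integrating $\pi$ over $\{y\sqsubseteq x\}$ gives $1\ge D(x)\pi(x)/\Gamma$. Likewise, integrating $q$ over the ball of radius $\|\xi\|$ shows that $q(\xi)$ is at most the reciprocal of the volume of that ball. Both densities are bounded by $2^K$. □

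We shall use Dirichlet's principle (see [16] for networks). Its proof on a general state space is short, so we include it.

**Lemma 4** *Let $P$ be a Markov kernel which is reversible for a finite measure $\lambda$, and put*

$$\mathcal E(u)=\frac12\iint\big(u(z')-u(z)\big)^2\,\lambda(dz)\,P(z,dz').$$

*Let $O$ and $B$ be disjoint measurable sets. Let $e(z)$ be the probability that the chain started at $z\in O$ visits $B$ before returning to $O$. Then $\int_Oe\,d\lambda$ is the minimum of $\mathcal E(u)$ over all measurable $u$ with values in $[0,1]$ which equal 0 on $O$ and 1 on $B$.*

*Proof* Let $h(z)$ be the probability of visiting $B$ before $O$ from $z$, counting time zero. Then $h=0$ on $O$, $h=1$ on $B$, and $h=Ph$ elsewhere. Also $Ph=e$ on $O$. By reversibility, the bilinear form of $\mathcal E$ satisfies $\mathcal E(h,\phi)=\int\phi\,(h-Ph)\,d\lambda$ for bounded $\phi$. Taking $\phi=h-1$ gives $\mathcal E(h)=\int_Oe\,d\lambda$. Taking $\phi=u-h$ gives $\mathcal E(h,u-h)=0$, and so $\mathcal E(u)\ge\mathcal E(h)$. □

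## 3 Tempering, annealing and resistance

### 3.1 Tempering

At infinite temperature a tempering method forgets its position and draws a fresh point from $\Omega$. We represent this by an extra position $o\notin\Omega$.

**Definition 5** (*Tempering method*) A $\Gamma$-tempering method is a stationary reversible Markov chain whose state determines a position $X_t\in\Omega\cup\{o\}$, with the following property. There are countably many $\Gamma$-monotone densities $\pi_i$, step densities $q_i$, and weights $a_i\ge0$ with $\sum a_i\le1$, such that for distinct $x,y\in\Omega$

$$\mathbb P(X_0\in dx,\ X_1\in dy)\le\sum_ia_i\min\{\pi_i(x),\pi_i(y)\}\,q_i(y-x)\,dx\,dy,$$

and $\mathbb P(X_0=o,\ X_1\in dy)\le dy$. Its *round trip time* $T(G)$ is the reciprocal of the probability that $X_0=o$ and the position visits $G$ before returning to $o$.

For an ergodic chain, $T(G)$ is the long run number of steps per trip from $o$ to $G$ and back.

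In simulated tempering the state is a point together with an index $i$, and $a_i$ is the stationary probability of that index. Each step either makes a Metropolis move for $(\pi_i,q_i)$, or changes the index reversibly while keeping the point, or passes to or from $o$. The definition allows each index its own temperature, merit function and step length. It also covers one tagged replica in reversible parallel tempering, because the state may contain the other replicas.

**Theorem 6** *Every $\Gamma$-tempering method satisfies $\mathcal R(G)\le\Gamma\,T(G)$ for all measurable $G$.*

*Proof* Let $u$ be a test function for $G$, and put $u(o)=0$. Apply Lemma 4 to the chain, where $O$ is the set of states with position $o$ and $B$ is the set with position in $G$. This gives

$$\frac1{T(G)}\le\frac12\,\mathbb E\big(u(X_1)-u(X_0)\big)^2 .$$

Steps which keep the position contribute nothing to the right hand side. By reversibility, steps to and from $o$ together contribute at most $\int u^2$. By (3), the remaining steps contribute at most $\Gamma\mathcal D(u)$. Hence $1/T(G)\le\Gamma\mathcal E^*(u)$. □

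### 3.2 Annealing

An *annealing method* draws $X_0$ uniformly from $\Omega$, and obtains $X_t$ from $X_{t-1}$ by the Metropolis move for a prescribed pair $(\pi_t,q_t)$. Such methods are usually analysed through spectral gaps or through warm starts, and the next theorem covers both. A Metropolis move has spectral gap at least $\gamma$ if the left hand side of (3) is at least $\gamma\operatorname{Var}_\pi(u)$ for all bounded $u$.

**Theorem 7** *Let all densities $\pi_i$ and $\pi_t$ below be $\Gamma$-monotone.*

(a) *Let $\pi_0\equiv1,\pi_1,\dots,\pi_L$ satisfy $\int\pi_i^2/\pi_{i-1}\le2$ and $\int_G\pi_L\ge1/2$. Suppose that for each $i<L$ some step density gives a Metropolis move for $\pi_i$ with spectral gap at least $\gamma$. Then $\mathcal R(G)\le4(1+\Gamma L^2/\gamma)$.*

(b) *Let an annealing method be abandoned at a stopping time $\sigma$, which may be infinite. Suppose that for $1\le t\le T$ the law of $X_{t-1}$ on the event $\{\sigma\ge t\}$ has density at most $W\pi_t$. If the method visits $G$ by time $\min\{\sigma,T\}$ with probability $p>0$, then $\mathcal R(G)\le(1+2W\Gamma T^2)/p^2$.*

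*Proof* Let $u$ be a test function for $G$. In case (a), the Cauchy–Schwarz inequality, the gap, and (3) give

$$\Big|\int u\,\pi_i-\int u\,\pi_{i-1}\Big|^2\le\operatorname{Var}_{\pi_{i-1}}(u)\le\Gamma\mathcal D(u)/\gamma .$$

Hence $\frac12\le\int u\,\pi_L\le\|u\|_2+L\sqrt{\Gamma\mathcal D(u)/\gamma}$. A second use of Cauchy–Schwarz gives $\frac14\le(1+\Gamma L^2/\gamma)\,\mathcal E^*(u)$.

In case (b), the event $\{\sigma\ge t\}$ is determined before move $t$. So (3) gives

$$\mathbb E\big[(u(X_t)-u(X_{t-1}))^2;\ \sigma\ge t\big]\le2W\Gamma\mathcal D(u).$$

Since $u$ equals 1 on $G$,

$$p\le\mathbb E\,u(X_0)+\sum_{t=1}^T\mathbb E\big[\,|u(X_t)-u(X_{t-1})|;\ \sigma\ge t\big]\le\|u\|_2+T\sqrt{2W\Gamma\mathcal D(u)} .$$

Hence $p^2\le(1+2W\Gamma T^2)\,\mathcal E^*(u)$. □

## 4 The filter algorithm

The method keeps a pruned filter $F$ which holds, for each mark $\mu_j$, a sample point with least $f$ among those with $\theta\le\mu_j$. Once a set of the form (2) has been sampled, $F$ always contains a point of it.

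Sampling is steered by $K$ further banded filters, which consist of thresholds rather than points. The $k$th of these has one threshold $v_{jk}\in\{0,\dots,N\}$ for each band $j$, and a point $x$ passes it if $\hat f(x)\le v_{j(x),k}$. There are $Q=JK$ thresholds in all. The *level* $k(x)$ is the largest $k$ for which $x$ passes the $k$th filter, or 0 if it passes none. Put $w(x)=2^{k(x)}$, and for $k\ge1$ define the *cell*

$$\Omega_{jk}=\{x\in\Omega:j(x)=j,\ k(x)=k\}.$$

For $-K\le h\le K$ let $B_h$ be the ball of volume $2^{-h}$ centred at the origin. In the maximum norm these are nested boxes, as in ARS. Because $K\ge3n$, the ball $B_{-K}$ contains $[-1,1]^n$ in either norm.

Given the thresholds, the *walk* moves on $\Omega\cup\{o\}$. From $o$ it goes to a uniformly random point of $\Omega$. From $x\in\Omega$ it does one of the following, each with probability $1/2$.

- It goes to $o$ with probability $1/w(x)$, and otherwise stays at $x$.
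- It draws $h$ uniformly from $\{-K,\dots,K\}$, and then $y$ uniformly from $x+B_h$. If $y\in\Omega$ it moves to $y$ with probability $\min\{1,w(y)/w(x)\}$. Otherwise it stays at $x$.

Each step uses at most one evaluation. An *exc3ursion* is the part of the walk from one visit to $o$ until the next.

The ideal threshold $v^*_{jk}$ is the largest $v\in\{0,\dots,N\}$ for which

$$m\{y\in\Omega:j(y)=j,\ \hat f(y)\le v\}\le2^{-k}.$$

It is unknown to the method. Call a cell *oversized* if $v_{jk}>v^*_{jk}$. The next lemma provides the two signals from which the method learns.

**Lemma 8** (a) *For any thresholds, the expected number of steps of an excursion which end outside the oversized cells is at most $5Q$.*

(b) *If $v_{jk}\ge v^*_{jk}$ for all $j$ and $k$, then an excursion visits $G$ with probability at least $1/(12K\mathcal R(G))$.*

*Proof* Let $q$ be the density of the proposed step $y-x$. Let $\lambda$ have mass 1 at $o$ and density $2w$ on $\Omega$. Under $\lambda$, the flux between $o$ and $dx$ is $dx$ in each direction. The flux between distinct points of $\Omega$ is $\min\{w(x),w(y)\}\,q(y-x)\,dx\,dy$. So the walk is reversible for $\lambda$.

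From any point of $\Omega$ the walk goes to $o$ with probability at least $2^{-K-1}$. Thus $o$ is a positive recurrent atom, reached from every state. By Kac's formula [18, Ch. 10], the expected number of steps of an excursion which end in a set $A$ is $\lambda(A)$.

The state $o$ has mass 1, and level 0 has mass at most 2. A cell $\Omega_{jk}$ which is not oversized has volume at most $2^{-k}$, and so has mass at most 2. The total is at most $3+2Q\le5Q$, proving (a).

For (b), fix $x$ and let $k$ be the integer with $2^k\le w^*(x)<2^{k+1}$. If $k\ge1$ then $D(x)\le2^{-k}$, so $\hat f(x)\le v^*_{j(x),k}\le v_{j(x),k}$. Hence $k(x)\ge k$ in all cases, and $w\ge w^*/2$.

If $\xi\in B_h\setminus B_{h+1}$, then $q^*(\xi)\le2^{h+1}$ and $q(\xi)\ge2^h/(2K+1)$. If $\xi\in B_K$, then $q^*(\xi)\le2^K\le(2K+1)q(\xi)$. Hence $q\ge q^*/(6K)$ on $[-1,1]^n$.

It follows that the form $\mathcal E$ of the walk satisfies $\mathcal E(u)\ge\mathcal E^*(u)/(12K)$ whenever $u(o)=0$. Lemma 4, with $O=\{o\}$ and $B=G$, gives (b). □

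With the ideal thresholds no cell is oversized, so $\lambda$ has total mass at most $5Q$. The stationary walk is then a 1-tempering method, with the single density $\pi\propto w$, and Lemma 8 gives $T(G)\le60JK^2\mathcal R(G)$. Together with Theorem 6, this shows that $\mathcal R(G)$ is the best round trip time among 1-tempering methods, to within the factor $60JK^2$.

Lemma 8 is used as follows. If the walk is slow to complete its excursions, then at a random time it is probably in an oversized cell, whose threshold should fall. If it completes many excursions without visiting $G$, then some threshold is probably too low, although we do not learn which one. The method therefore keeps a probability distribution $p_{jk}$ over the possible values of each ideal threshold, and uses a high quantile of each. The method is stated as Algorithm 1.

**Algorithm 1** *The tempered filter method.*

1. Set $\nu=1$ and let $F$ be empty.
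2. Set each $p_{jk}$ to the uniform distribution on $\{0,\dots,N\}$. Set $c=0$.
3. Let $v_{jk}$ be the least $v\ge 0$ for which $p_{jk}$ gives mass at most $1/(4Q)$ to the values greater than $v$. Draw $U$ uniformly from $\{1,\dots,160Q^2\nu\}$.
4. Run the walk from $o$ until it has completed $\nu$ excursions or made $U$ steps. Update $F$ with every point evaluated.
5. If $\nu$ excursions were completed, double $p_{jk}(v)$ for all $j$, all $k$, and all $v>v_{jk}$. Otherwise, if the walk stopped in a cell $\Omega_{jk}$, halve $p_{jk}(v)$ for all $v\ge v_{jk}$, for that cell only. Renormalize each $p_{jk}$.
6. Increment $c$. If $c<128Q^2b$, go to step 3. Otherwise double $\nu$ and go to step 2.

We call one execution of steps 3–5 a *pass*, and all passes with the same $\nu$ a *round*. Each $p_{jk}$ is a step function which gains at most one breakpoint per pass. So the method stores $O(Q^3b)$ numbers and $O(J)$ points, however long it runs. Every pass begins with a uniform sample from $\Omega$, so the sampling condition of the template in [21] holds.

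### 4.1 The rate of convergence

The main theorem says that the method behaves as if it knew the ideal network, up to a polynomial factor. It holds for all sets $G$ at once, because the method makes no use of $G$.

**Theorem 9** *Let $f$ and $\theta$ be measurable, and let $G\subseteq\Omega$ be measurable. The expected number of evaluations made by Algorithm 1 until it first samples a point of $G$ is at most*

$$\Lambda\,\mathcal R(G),\qquad\text{where}\quad\Lambda=C\,J^4K^5\,b\,\log(2JK).$$

*Proof* We may assume $\mathcal R(G)$ is finite. Put $\delta=1/(4Q)$ and

$$\nu^*=12K\,\mathcal R(G)\log(32Q).$$

We first show that a round with $\nu\ge\nu^*$ visits $G$ with probability at least $3/4$. Define

$$\Psi=1+\sum_{j,k}\log\frac1{p_{jk}(v^*_{jk})}$$

until the round has visited $G$, and put $\Psi=0$ afterwards. Then $\Psi\ge0$, and initially $\Psi\le1+Qb\le2Qb$.

Consider a pass which begins before $G$ has been visited, and condition on all earlier passes. By step 3, $p_{jk}$ gives mass at most $\delta$ to $\{v>v_{jk}\}$, and mass more than $\delta$ to $\{v\ge v_{jk}\}$. Call the pass *complete* if it finishes $\nu$ excursions. We single out two misleading events.

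The first is that the pass is incomplete and stops outside the oversized cells. Imagine the walk continued for ever, independently of $U$. This event requires step $U$ to belong to the first $\nu$ excursions and to end outside the oversized cells. By Lemma 8(a), its probability is at most

$$\frac{5Q\nu}{160Q^2\nu}=\frac1{32Q}.$$

The second is that the pass is complete and misses $G$, although $v_{jk}\ge v^*_{jk}$ for all $j$ and $k$. Excursions are independent, so by Lemma 8(b) its probability is at most

$$\exp\Big(-\frac{\nu}{12K\mathcal R(G)}\Big)\le\frac1{32Q}.$$

Suppose neither event occurs. There are three cases.

1. The pass visits $G$. Then $\Psi$ falls by at least 1.
2. The pass misses $G$ and is incomplete. Then it stops in a cell with $v_{jk}>v^*_{jk}$. Step 5 halves a mass exceeding $\delta$, and does not halve the weight of $v^*_{jk}$. After renormalization $\Psi$ has fallen by at least $-\log(1-\delta/2)\ge\delta/2$.
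3. The pass misses $G$ and is complete. Then $v^*_{jk}>v_{jk}$ for some $j$ and $k$, so step 5 doubles the weight of at least one ideal threshold. Each of the $Q$ normalizing constants is at most $1+\delta$. Hence $\Psi$ falls by at least $\log2-Q\delta=\log2-\frac14\ge\delta/2$.

In any pass, halving raises $\Psi$ by at most $\log2$, and doubling raises it by at most $Q\delta<\log2$. The misleading events have total probability at most $\delta/4$, and $\delta/2+\log2<1$. So the conditional expected change in $\Psi$ is at most

$$-\frac\delta2+\frac\delta4=-\frac1{16Q}.$$

Since $\Psi\ge0$, the expected number of passes in the round which begin before a visit to $G$ is at most $16Q\cdot2Qb=32Q^2b$. The round has $128Q^2b$ passes. Hence it misses $G$ with probability at most $1/4$, whatever happened in earlier rounds.

A round uses at most $A\nu$ evaluations, where $A=128\cdot160\,Q^4b$. Let $\nu_0\le2\nu^*$ be the least power of two which is at least $\nu^*$. The expected number of evaluations before $G$ is sampled is at most

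$$A\nu_0+\sum_{i\ge0}4^{-i}A\,2^i\nu_0=3A\nu_0\le6A\nu^*,$$

as required. □

Combining this with Sect. 3 gives the comparison stated in the introduction.

**Corollary 10** *The expected number of evaluations made by Algorithm 1 until it samples $G$ is at most $\Lambda\Gamma\,T(G)$ for every $\Gamma$-tempering method. It is at most $4\Lambda(1+\Gamma L^2/\gamma)$ under the conditions of Theorem 7(a), and at most $\Lambda(1+2W\Gamma T^2)/p^2$ under those of Theorem 7(b).*

*Proof* Apply Theorems 6, 7 and 9. □

## 5 Convex funnels and lower bounds

### 5.1 Convex funnels

A bound on resistance needs only one good route to $G$. The next theorem uses a nested family of convex sets as that route. Neither $f$ nor $\theta$ need be convex or continuous. Other basins matter only through their volume, which enters condition (b), and the barriers around them do not matter at all.

**Theorem 11** *Use the maximum norm. Let $\Omega\supseteq A_0\supseteq\dots\supseteq A_L$ be compact convex sets with $A_L\subseteq G$. Suppose that for some $P\ge1$, $\kappa$ and $r>0$ the following hold for all $i$.*

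(a) *$m(A_0)\ge1/P$ and $m(A_{i+1})\ge m(A_i)/3$.*

(b) *$D(x)\le P\,m(A_i)$ for all $x\in A_i$.*

(c) *$A_i$ contains a cube of half width $r_i\ge r$, and has Euclidean diameter at most $\kappa r_i$.*

*If $2^K\ge(15n/r)^n$, then $\mathcal R(G)\le C\,P\,K^2n^4\kappa^2$.*

*Proof* Starting from $A_0$, repeatedly pass to the last set whose volume is at least a third of the current one. This preserves the hypotheses, and the volume then falls by a factor of at least 3 every two steps. All volumes lie in $[2^{-K},1]$, so we may assume $L\le2K+1$.

Let $u$ be a test function for $G$, and put $\eta^2=600Pn^4\kappa^2\mathcal E^*(u)$. Fix $i$. Let $z$ be the centre of the cube in (c), and put

$$s=\frac{r_i}{10n},\qquad A_i'=z+\Big(1-\frac1{10n}\Big)(A_i-z).$$

Then $m(A_i')\ge0.9\,m(A_i)$. By convexity, every point within distance $s$ of $A_i'$ lies in $A_i$. Define

$$\varphi(\xi)=\frac{(n+1)(n+2)}{2(2s)^n}\Big(1-\frac{\|\xi\|}s\Big)_+^2 .$$

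This is a probability density bounded by $(15n/r_i)^n$, so it is a step density. With $|\cdot|$ the Euclidean length, direct calculation gives

$$I=\int\frac{|\nabla\varphi|^2}{\varphi}=\frac{2(n+1)(n+2)}{s^2}\le\frac{1200\,n^4}{r_i^2}.$$

For $x\in A_i'$ put

$$\bar u(x)=\int\varphi(y-x)\,u(y)\,dy,\qquad e(x)=\int\varphi(y-x)\big(u(y)-u(x)\big)^2dy .$$

The Cauchy–Schwarz inequality gives $(\bar u-u)^2\le e$. Since $\int\nabla\varphi=0$, it also gives $|\nabla\bar u|^2\le Ie$. By (b), $w^*\ge1/(Pm(A_i))$ on $A_i$, and Lemma 3 gives $\varphi\le q^*$. Hence

$$\int_{A_i'}e\le2P\,m(A_i)\,\mathcal E^*(u).$$

The Payne–Weinberger inequality [19,2] implies that a Lipschitz function $\psi$ with mean $c$ on a convex body of diameter $d$ satisfies $\int(\psi-c)^2\le(d^2/9)\int|\nabla\psi|^2$. Applying this to $\bar u$ on $A_i'$ gives a constant $c_i$ with

$$\int_{A_i'}(u-c_i)^2\le2\Big(1+\frac{I\kappa^2r_i^2}9\Big)\int_{A_i'}e\le\eta^2\,m(A_i). \tag{4}$$

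By (a), $A_i'\cap A_{i+1}'$ has volume at least $(0.3-0.1)\,m(A_i)$. Using (4) for $i$ and $i+1$ on this set gives $|c_i-c_{i+1}|\le5\eta$. Since $\int u^2\le\mathcal E^*(u)\le\eta^2m(A_0)$, (4) also gives $|c_0|\le3\eta$. Finally $u=1$ on $A_L$, so $|1-c_L|\le2\eta$. Therefore $1\le5(L+1)\eta$, which is the required lower bound on $\mathcal E^*(u)$. □

It is suggested in [21] that the curse of dimensionality is not inherent in the filter approach. The next corollary confirms this for non-smooth convex programs. Linear equality constraints are allowed, and no constraint qualification is needed.

**Corollary 12** *Let $f$ and $\theta$ be convex, with Lipschitz constant 1 in the maximum norm, and let $|f|\le1$. Let (1) be feasible with optimal value $f^*$, and let $0<\epsilon\le1$. With parameters depending only on $n$ and $\epsilon$, Algorithm 1 finds a point with $\theta\le\epsilon$ and $f\le f^*+\epsilon$. The expected number of evaluations is at most $\epsilon^{-2}$ times a polynomial in $n$ and $\log(1/\epsilon)$.*

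*Proof* Take the finite marks $\mu_j=\epsilon(1+1/(2n))^{j-1}$, up to the first which is at least 1. Take the finite values $\ell_i$ to be the multiples of $\epsilon/(4n)$ in $[-2,2]$, and let $K=\lceil n\log_2(60n/\epsilon)\rceil$.

Form a nested family by first listing the sets $\{\theta\le\mu_j\}$ in decreasing order. The first of these is $\Omega$, because $\theta\le1$. Then list the sets $\{\theta\le\epsilon,\ f\le\ell_i\}$ in decreasing order, ending with the least $\ell_i\ge f^*+\epsilon/2$. The last set lies in the target. Each set contains $y$ whenever it contains some $x\sqsupseteq y$, so condition (b) of Theorem 11 holds with $P=1$.

Let $x^*$ solve (1). By convexity, contraction towards $x^*$ by the factor $1-1/(2n)$ maps each set into the next. So consecutive volumes have ratio at least $1/2$. Each set contains all points of $\Omega$ within distance $\epsilon/2$ of $x^*$. Hence condition (c) holds with $r_i=\epsilon/4$ and $\kappa=4\sqrt n/\epsilon$. Theorems 9 and 11 now apply. □

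Methods designed for convex problems, such as [14], have much better bounds. Corollary 12 shows that a method which knows nothing about convexity is polynomial on them too.

### 5.2 Lower bounds

Two restrictions in Corollary 10 might appear to be artefacts of the proof. Annealing is required to stay near equilibrium, and the factor $\Lambda$ is polynomial in $J$ although it is logarithmic in $N$. No black-box method can remove either restriction.

**Theorem 13** *For each $d\ge3$ there are two families of $2^d$ problems on $[0,1]$ with the following properties, where $G$ denotes the solution set.*

(a) *In the first family $J=1$, $b=O(\log d)$ and $K=O(d\log d)$. For each problem, some annealing method with 1-monotone densities reaches $G$ in $O(d^6)$ steps with probability at least $1/10$.*

(b) *In the second family $J=2^{d+1}$, $b=1$ and $K=O(d)$. Each problem has $\mathcal R(G)=O(d^2)$.*

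*In both families, every randomized black-box method needs at least $2^{d-1}$ evaluations in expectation to sample $G$ on some problem.*

*Proof* Each family will be obtained by altering one base problem on exactly one of $2^d$ disjoint intervals, which becomes $G$. Choose this interval uniformly at random. Until it is sampled, all evaluations agree with the base problem. So $k$ evaluations find it with probability at most $k2^{-d}$, which gives the last claim.

For (b), carry out $d$ stages of the middle thirds construction. This leaves $2^d$ closed intervals and $2^d-1$ open gaps. Let $f$ be constant, and let $\theta$ take the distinct values $1,\dots,2^{d+1}-1$ on these sets. Reset $\theta$ to zero on one closed interval $G$, and give each of the $2^{d+1}$ possible values its own band. The construction intervals which contain $G$ satisfy Theorem 11 with $P=1$, $\kappa=2$ and $r=3^{-d}/2$. This proves (b).

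For (a), let $\theta\equiv0$ and $a=1/(100d^2)$. For each binary word $\alpha$ of length $|\alpha|\le d$ we define an interval $I_\alpha=[c_\alpha,c_\alpha+\lambda_\alpha]$. The empty word has $[0,1/4]$, and

$$c_{\alpha0}=c_\alpha,\quad\lambda_{\alpha0}=a^2\lambda_\alpha,\qquad c_{\alpha1}=c_\alpha+3\lambda_\alpha,\quad\lambda_{\alpha1}=a\lambda_\alpha .$$

By induction, the intervals of $\alpha$ and its extensions lie in $[c_\alpha,c_\alpha+4\lambda_\alpha]$. Hence those of words beginning with $\alpha0$ are more than $2\lambda_\alpha$ away from those of words beginning with $\alpha1$. The intervals of the proper extensions of $\alpha$ have total length at most $2a\lambda_\alpha$.

Put $f(x)=-1-\max\{|\alpha|:x\in I_\alpha\}$, with $f(x)=0$ if $x$ lies in no interval. Choose a word $\omega$ of length $d$, and reset $f$ to $-d-2$ on $G=I_\omega$.

The annealing method uses $\pi\propto e^{-\beta f}$ throughout. It has one phase for each proper prefix $\alpha$ of $\omega$, in order of length. Let $\alpha'$ be the next prefix. Steps are uniform on $[-s,s]$, where $s=\lambda_\alpha$ if $\alpha'=\alpha0$, and $s=4\lambda_\alpha$ if $\alpha'=\alpha1$. From any point of $I_\alpha$, the proposal lies in $I_{\alpha'}$ with probability $p=\lambda_{\alpha'}/(2s)\ge a^2/2$. The phase lasts $\lceil d/p\rceil$ steps, so there are $O(d^6)$ steps in all.

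All densities are bounded by $4a^{-2d}$, whatever $\beta$ is, so $K=O(d\log d)$ suffices. Choose $\beta$ so large that, from any start, some uphill move is accepted with probability at most $1/4$. We analyse the run in which all uphill moves are rejected.

Suppose a phase starts in $I_\alpha$, and in no interval of a longer word. Call a proposal *bad* if it lies in the interval of a word longer than $\alpha$ other than $\alpha'$. By the separation above, among words of length at least $|\alpha|$, only those beginning with $\alpha$ have intervals within reach. If $\alpha'=\alpha0$, the words beginning with $\alpha1$ are also out of reach. So the bad points within reach have total length at most $4a\lambda_{\alpha'}$, and each proposal is bad with probability at most $4ap$.

Until a bad proposal occurs, the walk stays in $I_\alpha\cup I_{\alpha'}$, and it remains in $I_{\alpha'}$ once it gets there. Hence the phase ends in $I_{\alpha'}$, and in no interval of a longer word, except with probability $e^{-d}+4a(d+1)$. Over $d$ phases these probabilities sum to less than $1/4$.

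The initial point satisfies the starting condition of the first phase with probability at least $1/5$. So $G$ is reached with probability at least $\frac15(1-\frac14-\frac14)=\frac1{10}$. □

## 6 Conclusion

We have given a filter method with no penalty parameter, temperature or step length. On every measurable problem, its expected time to sample a target set is within a factor polynomial in $J$, $K$ and $b$ of the best round trip time of any reversible tempering method with monotone densities and radial steps, all bounded by $2^K$. That time is determined, to within a polynomial factor, by the resistance $\mathcal R(G)$. Bounds on this one quantity therefore become convergence rates for one fixed method.

The factor $\Lambda$ has high degree, and the method has not been tested numerically. The least possible powers of $J$ and $K$ remain to be found. It is also open whether the same linear bound can be attained using only comparisons between sample points, with no list of numerical thresholds.
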